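# One-Step Replacement for Basis Model Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Basis Models are additive models whose $D$ shape functions share $B$ basis functions. Their main theoretical guarantee, due to Radenovic, Dubey and Mahajan, is an excess risk bound from which one concludes that $B=O(\log D)$ bases suffice. We show that the published inequality, with absolute constants, is false. Its estimation term lacks a dependence on $D$, and its approximation term has the wrong exponent. We prove a corrected bound that is sharp in both respects and retains the $O(\log D)$ conclusion. The proof is short and self-contained: one inequality about a single sample point, summed along the sample, replaces the separate symmetrization, contraction and bounded-differences theorems. It also yields the published inequality with a constant $\exp(O(D^\gamma))$, which is the best possible order, and with its original constants under explicit additional hypotheses.

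## 1 Introduction

Generalized additive models (GAMs) [2, 3] predict by summing one shape function per input feature. They are easy to inspect, but fitting every shape function separately is expensive. Neural Basis Models [1] reduce this cost by building all $D$ shape functions from $B$ shared bases.

Theorem 1 of [1] quantifies the accuracy lost by sharing. The shape functions lie in a reproducing kernel Hilbert space (RKHS) whose eigenvalues satisfy $\lambda_j\le C_1e^{-C_2j^\gamma}$, and the output weights have Euclidean norm at most $B_w$. The theorem compares the basis model $\hat g$ fitted on $n$ samples with the best GAM $g_\star$. It asserts that, with probability at least $1-\delta$,

$$
\mathcal L(\hat g)-\mathcal L(g_\star)\le 2B_w\sqrt{\frac Bn}+KD\,e^{-B^\gamma}+5\sqrt{\frac{\log(4/\delta)}n},
\tag{P}
$$

where $K$, written there as $C_2/C_1$, is an absolute constant.

**This statement is false, so we cannot prove it as printed.** In this work we give an elementary proof of a corrected statement and show that the corrections are necessary.

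We make three contributions. (i) We prove the corrected bound (Theorem 1) without citing any result from learning theory or any concentration inequality. (ii) We prove that its estimation rate $\sqrt{D/n}$ and its approximation exponent $C_2B^\gamma/2$ cannot be improved (Propositions 2 and 3). Either fact refutes (P). (iii) We prove (P), under the hypotheses used in [1], with $K$ of the optimal order $\exp(\Theta(D^\gamma))$. We also give two settings in which $K=C_2/C_1$ is valid (Corollary 1).

## 2 Related work

The argument in [1] splits the excess risk into three parts. It treats them with three results of Bartlett and Mendelson [4], a separate concentration lemma for a truncation of $g_\star$, and a union bound. A companion paper [5] states a bound of the same form for polynomials. We know of no earlier correction or second proof of (P).

The simplest existing route to a correct bound that we know is the textbook one [6, Chapter 26]. It combines McDiarmid's inequality, symmetrization, the contraction principle [7], and the Rademacher complexity of a Hilbert ball. Cortes, Mohri and Rostamizadeh [8] bound the Rademacher complexity of weighted sums of $D$ kernel predictors. They obtain order $\sqrt{D/n}$ for $\ell_2$-bounded weights and $\sqrt{\log(D)/n}$ for $\ell_1$-bounded weights. We claim no novelty for these rates.

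Our proof shortens that route using known ideas. Its potential is modelled on the relaxations and random playouts of Rakhlin, Shamir and Sridharan [9]. Comparing two hypotheses at one point is the device behind the inductive proofs of contraction by Meir and Zhang [10] and Maurer [11]. The exponential moment calculation is that of Hoeffding [12] and Azuma [13]. Our part is to arrange the comparison so that it also supplies the symmetrization and the bounded martingale increment. Our first lower bound uses Assouad's method [14, Chapter 2].

## 3 Method

### 3.1 Background

**Data and loss.** Let $z_1,\dots,z_n$ be independent copies of $z=(\mathbf x,y)\sim\mathfrak P$, where $\mathbf x\in\mathcal X\subseteq\mathbb R^D$ and $y$ lies in a finite set. The loss $\ell$ is 1-Lipschitz in its first argument. Write

$$
\ell_z(g)=\ell(g(\mathbf x),y),\qquad \mathcal L(g)=\mathbb E\,\ell_z(g).
$$

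**Models.** As in [1], a nonzero kernel has the expansion $k(p,q)=\sum_{j\ge1}\lambda_j\omega_j(p)\omega_j(q)$, with the $\omega_j$ orthonormal in $L^2(\mathbb R)$. Its RKHS $\mathcal H$ consists of the functions $f=\sum_jc_j\sqrt{\lambda_j}\,\omega_j$ with $\|f\|_{\mathcal H}=\|c\|_2<\infty$. Terms with $\lambda_j=0$ are omitted.

**Definition 1.** The GAM class $\mathcal H_A$ consists of the functions
$$
g(\mathbf x)=\sum_{i=1}^Dw_if_i(x_i),\qquad \|f_i\|_{\mathcal H}\le B_{\mathcal H},\quad \|\mathbf w\|_2\le B_w .
$$
The basis class $\mathcal H_B\subseteq\mathcal H_A$ further requires $f_1,\dots,f_D$ to lie in the span of $B$ mutually $L^2$-orthogonal elements of $\mathcal H$.

We call this the model with *learned bases*. The proof in [1] restricts it to *fixed bases*, namely the first $B$ eigenfunctions. Our results hold for both classes unless one is specified.

**Assumption 1.** There are $0<C_1<1$, $C_2>0$ and $\gamma\ge1$ such that $\lambda_j\le C_1e^{-C_2j^\gamma}$ for all $j$. Moreover, $0\le\ell\le1$ and $|\omega_j|\le1$.

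The eigenvalue decay is the stated assumption of [1]. The proof there also uses $\gamma\ge1$ and $0\le\ell\le1$ explicitly, and $|\omega_j|\le1$ implicitly. Section 3.3 relaxes these three conditions.

Set $R=B_{\mathcal H}B_w$ and $T_b=\sup_p\sum_{j>b}\lambda_j\omega_j(p)^2$. For integers $j>b\ge0$ we have $j^\gamma\ge b^\gamma+(j-b)$, so summing a geometric series gives

$$
T_b\le\sum_{j>b}C_1e^{-C_2j^\gamma}\le\frac{C_1}{C_2}\,e^{-C_2b^\gamma}.
\tag{1}
$$

**Proposition 1.** *Let $\Phi(\mathbf x)=(\sqrt{\lambda_j}\,\omega_j(x_i))_{i,j}$, so that $\|\Phi(\mathbf x)\|_2^2\le DT_0$. Every $g\in\mathcal H_A$ equals $\langle\theta,\Phi(\cdot)\rangle$ for some $\theta$ with $\|\theta\|_2\le R$. Deleting the terms with $j>B$ gives a function $\tilde g\in\mathcal H_B$ with $\|g-\tilde g\|_\infty\le R\sqrt{DT_B}$.*

*Proof.* Let $c_{ij}$ be the coefficients of $f_i$ and put $\theta_{ij}=w_ic_{ij}$. Then $\|\theta\|_2^2=\sum_iw_i^2\|f_i\|_{\mathcal H}^2\le R^2$. Deleting terms does not increase $\|f_i\|_{\mathcal H}$, and Cauchy–Schwarz bounds the deleted part. ∎

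In particular, $\mathcal H_B$ is bounded and separable in the supremum norm. Every function of $g$ maximized below is continuous in that norm, so the suprema are measurable.

### 3.2 Our guarantee

Let $\hat g$ be any minimizer of $\sum_t\ell_{z_t}$ over $\mathcal H_B$, and let $g_\star$ minimize $\mathcal L$ over $\mathcal H_A$.

**Theorem 1.** *Under Assumption 1, for each $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$
\mathcal L(\hat g)-\mathcal L(g_\star)\le 2R\sqrt{\frac{DT_0}{n}}+R\sqrt{DT_B}+\sqrt{\frac{8\log(1/\delta)}n}.
\tag{2}
$$

*By (1), the first two terms sum to at most*
$$
R\sqrt{\frac{DC_1}{C_2}}\left(\frac2{\sqrt n}+e^{-C_2B^\gamma/2}\right).
$$

*Proof.* All suprema are over $\mathcal H_B$. Take fresh inputs $\mathbf x'_1,\mathbf x'_2,\dots$ distributed as $\mathbf x$ and uniform signs $\epsilon_1,\epsilon_2,\dots$, all independent. For bounded continuous $F:\mathcal H_B\to\mathbb R$, define

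$$
S_m(g)=2\sum_{s=1}^m\epsilon_sg(\mathbf x'_s),\qquad V_m(F)=\mathbb E\sup_g\,[F(g)+S_m(g)].
$$

Then $V_0(F)=\sup F$. By Proposition 1, Cauchy–Schwarz and the orthogonality of the signs,

$$
V_n(0)\le 2R\,\Big(\mathbb E\Big\|\sum_{s=1}^n\epsilon_s\Phi(\mathbf x'_s)\Big\|_2^2\Big)^{1/2}\le 2R\sqrt{nDT_0}.
\tag{3}
$$

Put $F_t=\sum_{s\le t}(\mathcal L-\ell_{z_s})$. Lemma 1 below gives

$$
V_{n-t}(F_t)\le V_{n-t+1}(F_{t-1})+\xi_t,
$$

where $|\xi_t|\le1$ and $\xi_t$ has mean zero given $z_1,\dots,z_{t-1}$. Summing over $t$ yields $\sup F_n\le V_n(0)+\sum_t\xi_t$.

Fix $\tilde g\in\mathcal H_B$. Since $\hat g$ minimizes the empirical loss,

$$
n\,[\mathcal L(\hat g)-\mathcal L(\tilde g)]\le F_n(\hat g)-F_n(\tilde g)\le V_n(0)+\sum_{t=1}^n d_t,
\qquad d_t=\xi_t+\ell_{z_t}(\tilde g)-\mathcal L(\tilde g).
$$

Each $d_t$ has conditional mean zero and lies in $[-2,2]$. For $\mu\ge0$, convexity therefore bounds the conditional mean of $e^{\mu d_t}$ by $\cosh2\mu\le e^{2\mu^2}$. Hence $\mathbb E e^{\mu\sum_td_t}\le e^{2n\mu^2}$. Markov's inequality with $\mu=r/(4n)$ gives $\Pr(\sum_td_t>r)\le e^{-r^2/(8n)}$ for $r\ge0$. So, with probability at least $1-\delta$,

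$$
\mathcal L(\hat g)-\mathcal L(\tilde g)\le\frac{V_n(0)}n+\sqrt{\frac{8\log(1/\delta)}n}.
\tag{4}
$$

Choose $\tilde g$ to be the truncation of $g_\star$. Proposition 1 and the Lipschitz property give $\mathcal L(\tilde g)-\mathcal L(g_\star)\le R\sqrt{DT_B}$. Together with (3) and (4), this proves (2). ∎

**Lemma 1 (One-step replacement).** *For each $m\ge0$ and each bounded continuous $F$, there is a function $\xi$ with $\mathbb E\,\xi(z)=0$ and $|\xi|\le1$ such that, for every $z$,*

$$
V_m(F+\mathcal L-\ell_z)\le V_{m+1}(F)+\xi(z).
$$

*Proof.* First let $m=0$. Put $u(z)=\sup_g[\tfrac12F(g)-\ell_z(g)]$ and $\xi=u-\mathbb Eu$. The values of $u$ lie in an interval of length one, so $|\xi|\le1$. For any $g,g'$,

$$
\begin{aligned}
\tfrac12F(g)+\ell_z(g)+\tfrac12F(g')-\ell_z(g')
&\le\tfrac12F(g)+\tfrac12F(g')+|g(\mathbf x)-g'(\mathbf x)|\\
&\le\tfrac12\sum_{\epsilon=\pm1}\sup_h\,[F(h)+2\epsilon h(\mathbf x)].
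\end{aligned}
$$

For the second inequality, use whichever of $g,g'$ is larger at $\mathbf x$ when $\epsilon=1$, and the other when $\epsilon=-1$. Maximizing over $g'$ and then averaging over $z$ gives

$$
\tfrac12F(g)+\mathcal L(g)\le V_1(F)-\mathbb Eu .
$$

Add the inequality $\tfrac12F(g)-\ell_z(g)\le u(z)$ and maximize over $g$. This is the claim for $m=0$.

For general $m$, apply this case to $F+S_m$ and average over $S_m$. The averaged $\xi$ still has mean zero and is bounded by one. ∎

### 3.3 Discussion

**Simplicity.** Written out in full, the textbook route passes over the sample three times. It builds a Doob martingale with bounded increments, symmetrizes against a second sample, and removes the loss by induction. Here Lemma 1 does all three jobs at one point, and a single telescoping sum handles the sample. The comparator enters the same martingale, so there is no second concentration step and no union bound.

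**Number of bases.** The middle term of (2) is at most $\varepsilon$ once

$$
C_2B^\gamma\ge\log\frac{R^2DC_1}{C_2\,\varepsilon^2}.
$$

For fixed accuracy, kernel and norm bounds, $B=O((\log D)^{1/\gamma})$ bases therefore suffice. This confirms the conclusion drawn in [1]. Our estimation term does not grow with $B$.

**Weaker assumptions.** The proof of (2) uses nothing about the spectrum except $T_0<\infty$. The conditions $|\omega_j|\le1$ and $\gamma\ge1$ serve only to obtain (1). For $0<\gamma<1$, one can replace (1) by

$$
T_b\le C_1e^{-cb^\gamma}\sum_{j\ge1}e^{-(C_2-c)j^\gamma},\qquad 0<c<C_2 .
$$

For an unbounded 1-Lipschitz loss, subtract $\ell(0,y)$. This preserves excess risks and confines the losses on $\mathcal H_A$ to an interval of length $2R\sqrt{DT_0}$. The same proof applies, with the last term of (2) multiplied by that length.

## 4 Comparison with the published bound

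Proofs of the numbered statements in this section are in the Appendix. Theorem 1 does not depend on them.

### 4.1 Lower bounds

**Estimation.** The proof in [1] bounds the squared norm of the feature vector of one coordinate by $B$. It then uses this bound for all $D$ coordinates together, and drops $B_{\mathcal H}$. No other argument can remove the dependence on $D$.

**Proposition 2.** *Fix any kernel as in Section 3.1 and any $B_{\mathcal H},B_w>0$. There are $a>0$ and a 1-Lipschitz loss with values in $[0,1]$ for which the following holds. For every power of two $D\ge2$, every $n\ge D-1$ and every learning rule $\hat g$, some distribution with two labels satisfies*

$$
\mathbb E\,\mathcal L(\hat g)-\mathcal L(g_\star)\ge\frac a6\sqrt{\frac{D-1}n}.
$$

Suppose that (P) holds for all $B,n,\delta$ and $\mathfrak P$, where $K$ may depend on $D$. Take $n=D-1$ and $\delta=1/D$. The excess risk is at most one, so as $D\to\infty$ through powers of two,

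$$
\frac a6\le2B_w\sqrt{\frac B{D-1}}+KDe^{-B^\gamma}+o(1),
\tag{5}
$$

uniformly in $B$. If $K$ is constant and $B=\lceil(2\log D)^{1/\gamma}\rceil$, the right side tends to zero. Thus (P) fails for every admissible kernel, and it fails in the intended regime $B=O(\log D)$.

Now take $B=\lfloor cD\rfloor$, where $2B_w\sqrt c=a/12$. Then (5) forces

$$
K\ge\exp(\Omega(D^\gamma)).
\tag{6}
$$

**Approximation.** The proof in [1] also applies the decay of $\lambda_j$ to the coefficients of $g_\star$, and omits $C_2$ from the resulting exponent. The norm constraint only makes those coefficients $O(\sqrt{\lambda_j})$. Learning the bases does not avoid the square root.

**Proposition 3.** *For all $C_1,C_2,\gamma$ as in Assumption 1, there is a kernel satisfying that assumption with the following property. Let $B\ge1$, $D=B+1$, $B_{\mathcal H}=B_w=1$ and $\ell(p,y)=\min\{1,|p-y|\}$. For some distribution with two labels, every $g\in\mathcal H_B$ satisfies*

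$$
\mathcal L(g)-\mathcal L(g_\star)\ge\sqrt{C_1}\,D^{-5/2}e^{-C_2D^\gamma/2}.
$$

The right side is $\exp(-(C_2/2+o(1))B^\gamma)$, so the exponent in Theorem 1 is sharp. When $C_2<2$, letting $n\to\infty$ and then $B\to\infty$ refutes (P) a second time.

### 4.2 Recovering the published inequality

**Corollary 1.** *Under Assumption 1, inequality (P) holds with probability at least $1-\delta$ in each of the following cases.*

*(a) The bases are learned, and $K=\exp(B_0^\gamma)$ with $B_0=D\max\{1,B_{\mathcal H}^2C_1/C_2\}$.*

*(b) The bases are fixed, $K=C_2/C_1$ and $C_2\ge1$. In addition, the features and the coefficients $\theta^\star$ of $g_\star$ satisfy*

$$
B_{\mathcal H}^2\sum_{i=1}^D\sum_{j=1}^B\lambda_j\omega_j(x_i)^2\le B\ \text{ on }\mathcal X,
\qquad
|\theta^\star_{ij}|\sqrt{\lambda_j}\le C_1e^{-C_2j^\gamma}.
$$

*(c) Both classes are defined with $\|\mathbf w\|_1\le B_w$ in place of $\|\mathbf w\|_2\le B_w$, and $K=C_2/C_1$, $\gamma=1$, $C_2\ge2$, $B_{\mathcal H}\le1$, $B_w\le D$.*

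Case (a) is the published theorem with no added hypothesis, once its constant may depend on $D$, $B_{\mathcal H}$ and the decay parameters. By (6), the order of $\log K$ is optimal. The constant is so large that (2) is the useful statement.

Case (b) takes the unsupported estimates in [1] as hypotheses. It shows that our shorter argument loses nothing against the original one, even in the constants. Case (c) shows that $\ell_1$-bounded weights can restore (P) for all $B$ and $n$, including $B=O(\log D)$.

## 5 Conclusion and future work

The excess risk of a basis model can be bounded by Cauchy–Schwarz, one replacement inequality and one exponential moment. The published bound needs two corrections, and after both a logarithmic number of bases still suffices.

Like [1], our analysis concerns exact empirical risk minimization in an RKHS, and does not cover the training of a neural basis network. We also have not determined the best prefactor in the approximation term. Since our lower bounds are worst-case, it is natural to ask which assumptions on feature correlation allow a smaller estimation term.

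## References

[1] F. Radenovic, A. Dubey and D. Mahajan. Neural basis models for interpretability. *NeurIPS*, 2022. arXiv:2205.14120.

[2] T. Hastie and R. Tibshirani. Generalized additive models. *Statistical Science*, 1986.

[3] R. Agarwal et al. Neural additive models: Interpretable machine learning with neural nets. *NeurIPS*, 2021.

[4] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

[5] A. Dubey, F. Radenovic and D. Mahajan. Scalable interpretability via polynomials. arXiv:2205.14108, 2022.

[6] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[8] C. Cortes, M. Mohri and A. Rostamizadeh. Ensembles of kernel predictors. *UAI*, 2011. arXiv:1202.3712.

[9] A. Rakhlin, O. Shamir and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

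[10] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

[11] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[13] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 1967.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Appendix

### A.1 Proof of Proposition 2

**Inputs.** A nonzero function in $L^2(\mathbb R)$ is not constant. By scaling an eigenfunction, we can therefore choose $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le B_{\mathcal H}$ and points $p_+,p_-$ such that

$$
B_wf(p_\pm)=b\pm a,\qquad 0<a\le\tfrac12,\quad b\in\mathbb R .
$$

Put $N=D-1$. Let $v_0=\mathbf 1,v_1,\dots,v_N\in\{\pm1\}^D$ be the mutually orthogonal rows of a Sylvester–Hadamard matrix. For $1\le m\le N$, let the $i$-th coordinate of $\mathbf x^{(m)}$ be $p_+$ or $p_-$ according to the sign of $v_{mi}$.

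For $\sigma\in\{\pm1\}^N$, set $\mathbf w=\frac{B_w}D\sum_{l=1}^N\sigma_lv_l$ and $g_\sigma(\mathbf x)=\sum_iw_if(x_i)$. Then $\|\mathbf w\|_2^2=B_w^2N/D$, so $g_\sigma\in\mathcal H_A$. Moreover,

$$
g_\sigma(\mathbf x^{(m)})=\frac1D\sum_{l=1}^N\sigma_l\langle v_l,\,b\mathbf 1+av_m\rangle=a\sigma_m .
$$

**Labels and loss.** Let $\eta=\frac13\sqrt{N/n}\le\frac13$. Under $\mathfrak P_\sigma$, the input is $\mathbf x^{(m)}$ with $m$ uniform. The label is $a\sigma_m$ with probability $(1+\eta)/2$, and $-a\sigma_m$ otherwise. Use the loss $\ell(p,y)=\min\{2a,|p-y|\}$, which satisfies

$$
\ell(p,a)+\ell(p,-a)\ge2a\qquad\text{for all }p.
\tag{7}
$$

By (7), the conditional risk of predicting $p$ at $\mathbf x^{(m)}$ is at least $(1-\eta)a+\eta\,\ell(p,a\sigma_m)$, with equality at $p=a\sigma_m$. Hence $g_\sigma$ is optimal, and

$$
\mathcal L(\hat g)-\mathcal L(g_\star)\ge\frac\eta N\sum_{m=1}^N\ell\big(\hat g(\mathbf x^{(m)}),a\sigma_m\big).
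\tag{8}
$$

**Averaging over signs.** Suppose that $\sigma$ and $\sigma'$ differ only at $m$. The corresponding sample distributions $Q,Q'$ satisfy

$$
\mathrm{KL}(Q\|Q')=\frac{n\eta}N\log\frac{1+\eta}{1-\eta}\le\frac{n\eta}{N}\cdot\frac{2\eta}{1-\eta}\le\frac13 .
$$

Pinsker's inequality [14] bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$. Thus $\sum_S\min\{Q(S),Q'(S)\}\ge\frac12$, where $S$ ranges over samples. By (7), the expectations of the $m$-th summand of (8) under $\sigma$ and under $\sigma'$ add up to at least $a$.

Averaged over uniform $\sigma$, each summand therefore has mean at least $a/2$. So for some $\sigma$, the expected excess risk is at least $a\eta/2=\frac a6\sqrt{N/n}$. ∎

### A.2 Proof of Proposition 3

Take $\lambda_j=C_1e^{-C_2j^\gamma}$ and $\omega_j(p)=\max\{0,\,1-\frac23|p-3j|\}$ for $j\ge1$. These functions are continuous, orthonormal in $L^2(\mathbb R)$ and bounded by one. They vanish at $0$, and $\omega_i(3j)=\mathbf 1[i=j]$.

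Let $b=\sqrt{\lambda_D/D}<1$. Draw $(i,j)$ uniformly from $\{1,\dots,D\}^2$. Set $\mathbf x=3j\,\mathbf e_i$ and $y=b\,\mathbf 1[i=j]$, where $\mathbf e_i$ is the $i$-th coordinate vector. The choice $w_i=D^{-1/2}$, $f_i=\sqrt{\lambda_D}\,\omega_i$ is admissible, since $\|f_i\|_{\mathcal H}^2=\lambda_D/\lambda_i\le1$. It has zero risk.

For $g\in\mathcal H_B$, the matrix $M_{ij}=g(3j\,\mathbf e_i)=w_if_i(3j)$ has rank at most $B<D$. Choose a unit vector $v$ with $Mv=0$. Then

$$
b=\|(M-bI)v\|_2\le\sum_{i,j}|(M-bI)_{ij}| .
$$

Since $b<1$, the sum remains at least $b$ when each term is capped at one. Therefore $\mathcal L(g)\ge b/D^2=\sqrt{\lambda_D}\,D^{-5/2}$. ∎

### A.3 Proof of Corollary 1

The proof of (4) applies to any subclass of $\mathcal H_A$, and the last term of (4) is smaller than that of (P). It therefore suffices to show that $V_n(0)\le2B_w\sqrt{nB}$ and that $\|g_\star-\tilde g\|_\infty\le KDe^{-B^\gamma}$ for some $\tilde g\in\mathcal H_B$. If $KDe^{-B^\gamma}\ge1$, there is nothing to prove, because the excess risk is at most one.

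**(a)** We may assume $B\ge B_0$. Then $B\ge D$, and orthogonalizing the shape functions of $g_\star$ shows that $g_\star\in\mathcal H_B$. Take $\tilde g=g_\star$. Also $B_{\mathcal H}^2DT_0\le B$ by (1), so (3) gives the bound on $V_n(0)$.

**(b)** With fixed bases, only the coordinates of $\Phi$ with $j\le B$ enter (3). The first displayed hypothesis then gives $V_n(0)\le2B_w\sqrt{nB}$. By the second hypothesis, (1), and $C_1<1\le C_2$, the truncation of $g_\star$ satisfies

$$
\|g_\star-\tilde g\|_\infty\le D\sum_{j>B}C_1e^{-C_2j^\gamma}\le\frac{DC_1}{C_2}e^{-C_2B^\gamma}\le KDe^{-B^\gamma}.
$$

**(c)** Here $K\ge2$, so we may assume $B>\log(2D)$. For every $j$ we have $\sqrt{\lambda_j}\le e^{-j}$ and $\sum_i|\theta_{ij}|\le B_w$. Hence the truncation error is at most $B_w\sum_{j>B}e^{-j}\le De^{-B}$.

Massart's lemma [6, Lemma 26.8], applied to vectors $v_1,\dots,v_D\in[-1,1]^n$ and their negatives, states that $\mathbb E\max_i|\langle\epsilon,v_i\rangle|\le\sqrt{2n\log(2D)}$. Using it conditionally on the inputs gives

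$$
V_n(0)\le2B_w\sum_{j\ge1}e^{-j}\;\mathbb E\max_i\Big|\sum_{s=1}^n\epsilon_s\omega_j(x'_{si})\Big|
\le\frac{2B_w\sqrt{2n\log(2D)}}{e-1}\le2B_w\sqrt{nB}. \qquad ∎
$$
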